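# How much harder is nasty noise than malicious noise?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanc, Huang, Malkin and Servedio showed that, under a fixed distribution, nasty noise can be computationally harder than malicious noise. Their concept class is built from pseudorandom functions, and their two noise rates differ by an arbitrarily large constant factor. We study the gap for classical concept classes and for general ones.

1. Degree-$k$ polynomial threshold functions in $d$ variables can be learned, under the uniform or the Gaussian distribution, with malicious noise at *any* rate $\eta<1/2$. For constant $k$ and $\varepsilon$, the error is $\eta/(1-\eta)+\varepsilon$ and the time is $d^{O(k)}$, as it is without noise. Nasty noise at any constant rate forces time $d^{\Omega(k^2)}$, assuming that sparse noisy parity is hard. It follows that the two noise models are separated already for *halfspaces*.

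2. For general classes the gap is as large as it can be. If one-way functions exist, then for every constant $c$ there is a class that is efficiently learnable with malicious noise at any rate below $1/2$ under *every* samplable distribution, but is not weakly learnable with nasty noise at rate $d^{-c}$.

The first result rests on a spectral fact: every degree-$k$ polynomial has a sign region on which the square of some degree-$O(k)$ polynomial is concentrated. In Gaussian space the algorithm also learns arbitrary Boolean functions of $k$ halfspaces, or of polynomial threshold functions of total degree $k$. For these classes the exponent $O(k)$ appears to be new even without noise.

## 1 Introduction

Two models of adversarial noise are standard in PAC learning.

- With *malicious* noise at rate $\eta$ [Val85, KL93], each example is independently handed to an adversary with probability $\eta$, and the adversary may replace it by anything.
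- With *nasty* noise at rate $\eta$ [BEK02], the adversary inspects the sample and chooses which examples to replace.

Blanc, Huang, Malkin and Servedio [BHMS26] proved that the two models are essentially equivalent for efficient distribution-independent learning. They also separated them under the uniform distribution, using a cryptographic class designed for the purpose. They asked when such a gap occurs, and whether a natural condition on the concept class rules it out.

**This paper: the size of the gap.** Experience with natural classes suggests that the gap is an artifact. The best known malicious noise algorithms for polynomial threshold functions (PTFs), for example, are algorithms for nasty noise. The separation of [BHMS26] is also quantitatively mild: it compares nasty rate $\eta$ with malicious rate about $\eta\log(1/\eta)$.

> **Question:** Is nasty noise harder than malicious noise for classical concept classes such as halfspaces and PTFs? How much harder can it be in general?

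**Remark 1 (On computational efficiency).** A degree-$k$ PTF has about $d^k$ coefficients, so time $d^{O(k)}$ is polynomial in its number of parameters and time $d^{\Omega(k^2)}$ is not. In Theorems 1 and 2 the degree and the accuracy are constants, and we study the exponent of $d$. The algorithm of Theorem 1 is stated in the real-number model, with singular value decomposition as a primitive.

### 1.1 Overview of results

**Polynomial threshold functions.** Our main result is that malicious noise changes the exponent by only a constant factor.

**Theorem 1** (Learning PTFs with malicious noise, informal version of Theorem 5). *Fix $k$ and $\varepsilon$. With malicious noise at any rate $\eta<1/2$, the following can be learned to error $\eta/(1-\eta)+\varepsilon$:*

*(a) degree-$k$ PTFs under the uniform distribution on $\{\pm1\}^d$, in time $d^{O(k/\varepsilon)}$;*

*(b) arbitrary Boolean functions of PTFs whose degrees sum to at most $k$, under the Gaussian distribution on $\mathbb R^d$, in time $d^{O(k\log(1/\varepsilon))}$.*

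The noise rate does not depend on $k$. To our knowledge, every earlier algorithm with exponent $O(k)$ needs a rate that tends to zero as $k$ grows. For nasty noise this is unavoidable.

**Theorem 2** (Nasty noise squares the exponent, informal version of Theorem 6). *Fix any small $\eta>0$. Learning degree-$k$ PTFs to error $1/2-2\eta$ with nasty noise at rate $\eta$ has complexity $d^{\Omega(k^2/\log(1/\eta))}$. Under the uniform distribution this holds for all algorithms if sparse noisy parity is hard. Under the Gaussian distribution it holds unconditionally for statistical query algorithms.*

The hard instances in Theorem 2 are essentially known [Dan16, DKPZ21, Tie23]. The new content of the separation is that a malicious adversary cannot imitate them. Since a PTF is a halfspace over its monomials, we obtain the following.

**Corollary 3** (Halfspaces). *Assume that sparse noisy parity is hard. For every small $\eta_0>0$ and every $c$, there are efficiently samplable distributions on $\{\pm1\}^\ell$, with $\ell\to\infty$, under which halfspaces*

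- *can be learned to error $\eta/(1-\eta)+\varepsilon$ with malicious noise at any rate $\eta<1/2$, in time $\ell^{O(1/\varepsilon)}$ with an exponent independent of $\eta_0$ and $c$; but*
- *cannot be learned to error $1/2-2\eta_0$ with nasty noise at rate $\eta_0$ in time $\ell^{c}$.*

[BHMS26] also ask whether algorithms that ignore contradictory examples (ICE algorithms) are weaker than general ones for some natural class. They show that an ICE algorithm for strong malicious noise yields a nasty noise learner at almost half the rate. Our algorithm handles strong malicious noise, so under the same assumption PTFs are such a class.

**On the optimality of Theorem 1.** An exponent linear in $k$ is needed even without noise, because of the number of parameters. The error is within a factor of two of optimal, since the adversary can make two concepts at distance $\eta/(1-\eta)$ indistinguishable [KL93]. The weakness of the theorem is its leading constant, which comes from a regularity lemma and grows extremely quickly with $k$ and $1/\varepsilon$.

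**General classes.** Our second result shows that any class becomes easy for malicious noise after a very small change, which a nasty adversary can undo.

**Theorem 4** (The largest possible gap, informal version of Theorem 7). *Let $\mathcal F$ be any class of polynomial-size circuits and $c$ any constant. There is a class $\mathcal C$ that is efficiently learnable with malicious noise at any rate below $1/2$ under every samplable distribution, such that learning $\mathcal C$ with nasty noise at rate $d^{-c}$ is at least as hard as learning $\mathcal F$ without noise.*

Taking $\mathcal F$ to be a pseudorandom function family strengthens the separation of [BHMS26] under the same assumption. The nasty rate cannot be made smaller than inverse polynomial, because a polynomial-size sample would then contain no noise.

### 1.2 Related work

PTFs have been learned with nasty noise under the Gaussian distribution [DKS18, DKKLZ24] and under the uniform distribution [DK19]. These guarantees are nontrivial only when $\eta$ is small in terms of $k$.

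For rates independent of $k$, one uses polynomial regression [KOS08, PSW26] with outlier removal [KSTV25]. By Kane's bound on Gaussian surface area [Kan11], this gives exponent $k^2\cdot\mathrm{poly}(1/\varepsilon)$, so the Gaussian case of Theorem 2 is tight in $k$. We know of no earlier subquadratic exponent for the class in Theorem 1(b), even without noise. Distribution-free learning of functions of halfspaces is studied in [APS26], and the information-theoretically optimal error rates are studied in [Bla26].

We borrow several ideas.

- The outer loop is Rivest's covering algorithm [Riv87].
- Squares of low-degree polynomials were used in [DKKTZ22] to locate the mistakes of a Gaussian halfspace under Massart noise.
- Cutting a function along its zero set without increasing its energy is the argument behind Courant's nodal domain theorem.
- Lemma 4.4 is a variant of the regular decomposition of De and Servedio [DS14].
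- Hiding a key in a small part of a concept goes back at least to [DGR99], and the use of extractors in decoding to [TZ04]. The view of malicious noise as erasure is from [BHMS26].

### 1.3 Future work

Can halfspaces be learned in polynomial time with constant-rate malicious noise under *every* samplable distribution? A more modest goal is to reduce the leading constant in Theorem 1 to $2^{\mathrm{poly}(k/\varepsilon)}$.

## 2 Technical Overview

### 2.1 Proof sketch for Theorem 1

**Pure regions cannot be hidden.** Suppose the target equals $b$ on a set $A$. Whatever a malicious adversary does, about a $(1-\eta)\mathcal D(A)$ fraction of the sample, or more, lies in $A$ and has label $b$. The learner knows $\mathcal D$ and can check this inequality.

The learner therefore finds any set and label that nearly satisfy the inequality, commits to that label on that set, and repeats on the remainder. Some of these choices may be wrong. Adding up the inequalities, however, shows that the final hypothesis agrees with almost a $1-\eta$ fraction of the sample, which gives the claimed error.

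**Pure regions are visible in degree $O(k)$.** The sign of a degree-$k$ polynomial $p$ can have almost all of its Fourier weight at degree $\Omega(k^2)$. In contrast, $\max(p,0)$ and $\max(-p,0)$ together have no more Dirichlet energy than $p$. One of them is therefore close to a polynomial $r$ of degree $O(k)$. Then $r^2$ is a weight function concentrated on one label, and we can search for such weights by semidefinite programming.

The region found in this way may have mass only $2^{-O(k)}$. This is why a nasty adversary can afford to destroy it.

**Iterating.** The energy argument needs a product distribution, and after one round we are conditioning on the set $W$ of points not yet labeled. To restore a product structure, we express $W$ approximately in terms of a bounded list $g$ of polynomials that behave like independent variables. Once $g$ is fixed, the target is a polynomial in further nearly independent variables, and the energy argument applies to those. Each round then makes an amount of progress that does not depend on how complicated $W$ has become.

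### 2.2 Proof sketch for Theorem 2

Under either distribution, a linear form usually stays within a few standard deviations of zero. A degree-$k$ PTF can change sign $k$ times in this window. A nasty adversary continues the oscillation outside the window, which removes all correlation with polynomials of degree much smaller than $k^2$.

### 2.3 Proof sketch for Theorem 4

An extractor maps each input to a few points in a finite plane, and the description of a circuit defines a curve in this plane. We force the label to be $-1$ on inputs that hit the curve.

If the positive examples are concentrated on few inputs, we memorize them. Otherwise their images cover the plane almost evenly but miss the curve. A malicious adversary can add examples on the curve, but it cannot remove the excess of negative examples there. Reed–Solomon list decoding then recovers the circuit.

## 3 Definitions and preliminaries

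### 3.1 Learning

The error of a hypothesis $h$ is $\Pr_{x\sim\mathcal D}[h(x)\ne c(x)]$, where $c$ is the target. Our algorithms are given $\eta$ and tolerate *strong* malicious noise [BHMS26]. In this model $n$ clean examples are drawn, each is marked independently with probability $\eta$, and the adversary replaces the marked examples after seeing the whole sample.

With *nasty* noise the adversary also chooses the marked set, subject to its size having marginal distribution $\mathrm{Bin}(n,\eta)$.

**Fact 3.1.** *Let $(x,b)$ have $x\sim\mathcal D$ and $\Pr[b\ne c(x)]\le\eta$. A nasty adversary at rate $\eta$ can supply i.i.d. copies of $(x,b)$.*

The adversary changes each label with the appropriate probability, and marks further examples independently, without changing them, to use up its budget.

A *statistical query* algorithm receives expectations of $[-1,1]$-valued functions of $(x,b)$, each up to an additive tolerance. The *sparse noisy parity assumption* says that predicting a parity of $J$ out of $d$ variables with constant advantage, from uniform examples with random label noise at any constant rate, takes time $d^{\Omega(J)}$. See [Val15] for algorithms.

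### 3.2 Polynomials

In Sections 3.2 to 5, $\mathcal D$ is the uniform distribution on $\{\pm1\}^d$ (the *Boolean case*) or the standard Gaussian distribution on $\mathbb R^d$ (the *Gaussian case*). Unmarked norms are $L^2$ norms, and $\mathrm{sign}(0)=1$. We write $\mathcal H_j$ for the span of the parities, or of the Hermite polynomials, of degree exactly $j$.

**Fact 3.2** (Hypercontractivity, see [O'D14]). *A degree-$j$ polynomial $p$ in independent uniform $\pm1$ and standard Gaussian variables satisfies $\|p\|_t\le(t-1)^{j/2}\|p\|$ for $t\ge2$. Consequently $\|p\|\le 3^j\|p\|_1$.*

**Fact 3.3** ([CW01]). *A nonzero polynomial $p$ of degree at most $j$ in Gaussian variables satisfies $\Pr[|p|\le\theta\|p\|]=O(j\theta^{1/j})$.*

### 3.3 Regular systems

For $f\in\mathcal H_j$ with $j\ge2$, define
$$\lambda(f)=\max\{\mathbb E[f\phi\psi]:\ 0<i<j,\ \phi\in\mathcal H_i,\ \psi\in\mathcal H_{j-i},\ \|\phi\|=\|\psi\|=1\}.$$
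For $j=1$, put $\lambda(f)=0$ in the Gaussian case and $\lambda(f)=\max_i|\mathbb E[fx_i]|$ in the Boolean case. This is a seminorm. Its value and a maximizer can be computed in time $d^{O(j)}$ by singular value decomposition.

**Definition 3.4** (Systems). A *system* is a list $g=(g_1,\dots,g_m)$ of functions. In the Boolean case some members may be distinct coordinates $x_i$, which we call *bits*. The other members are orthonormal, and each lies in some $\mathcal H_j$ with $j\ge1$.

The *weight* of a member is its degree, and $\lambda(g)$ is the maximum of $\lambda$ over the members that are not bits. The *ideal model* of $g$ is a vector $y$ of independent variables, uniform in $\{\pm1\}$ for the bits and standard Gaussian otherwise.

The *weighted degree* of a polynomial $Q(y)$ counts each variable with its weight. It is an upper bound on the degree of $Q(g(x))$. A *test* is a function of $y$ that has polynomial growth and, for each setting of the bits, is continuous almost everywhere.

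**Fact 3.5** (Central limit theorem). *Fix the size of a system, its weights, and which members are bits. For every test $\Psi$ and every $\theta>0$ there is $\rho>0$, independent of $d$, such that $\lambda(g)\le\rho$ implies $|\mathbb E\Psi(g(x))-\mathbb E\Psi(y)|\le\theta$.*

*Proof.* Take a sequence of systems with $\lambda\to0$. In the Gaussian case, orthonormal elements of fixed Wiener chaoses converge jointly to independent Gaussians if all nontrivial self-contractions of their coefficient tensors tend to zero [NP05, PT05]. Each such contraction is $MM^{\mathsf T}$ for a flattening $M$ of the tensor, and $\|MM^{\mathsf T}\|_F\le\|M\|_{\rm op}\|M\|_F=O(\lambda)$.

In the Boolean case, every influence of a member that is not a bit is at most $\lambda^2$. For degree at least two, this follows by taking $\phi=x_i$ and $\psi$ proportional to the $i$-th derivative. We may therefore delete all monomials containing a bit, at a cost of $o(1)$ in norm. The invariance principle [MOO10] says that a bounded-degree multilinear polynomial of bounded norm and vanishing influences has asymptotically the same law on Boolean and Gaussian inputs. Applying it to linear combinations of the members reduces to the Gaussian case.

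Thus $g(x)$ converges to $y$ in distribution. Fact 3.2 gives the uniform integrability needed for tests. ∎

### 3.4 Extractors and codes

**Fact 3.6** ([GUV09]). *For all integers $d\ge e\ge1$ and all $\theta>0$, there is an efficiently computable map $\mathrm{Ext}(x,j)$, with $\mathrm{poly}(d/\theta)$ seeds $j$ and at least $e/2$ output bits, with the following property. If $x\in\{\pm1\}^d$ takes no value with probability above $2^{-e}$, and $j$ is uniform and independent, then the output is within total variation distance $\theta$ of uniform.*

**Fact 3.7** ([GS99]). *Given $L\subseteq\mathbb F_q^2$ and $s\ge1$, one can list in time $\mathrm{poly}(q,s)$ all polynomials of degree at most $s$ whose graphs contain more than $\sqrt{s|L|}$ points of $L$.*

## 4 Learning polynomial threshold functions with malicious noise: Proof of Theorem 1

In the Boolean case, let $\mathcal C_k$ be the class of degree-$k$ PTFs. In the Gaussian case, let $\mathcal C_k$ consist of all functions $G(\mathrm{sign}\,p_1,\dots,\mathrm{sign}\,p_t)$, where $G$ is any Boolean function and the $p_i$ are nonconstant polynomials with $\sum_i\deg p_i\le k$.

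**Theorem 5** (Formal version of Theorem 1). *Let $k\ge1$ and $0<\varepsilon<1/2$. Put $\beta=\varepsilon/14$ and*
$$K=\lceil 8k/\beta\rceil\ \text{ in the Boolean case},\qquad K=3k\lceil\log_2(2/\beta)\rceil\ \text{ in the Gaussian case}.$$
*There are a constant $F(k,\varepsilon)$ and an algorithm with the following guarantee. For every $\eta<1/2$ and $\delta\in(0,1/2)$, it learns $\mathcal C_k$ under $\mathcal D$ with strong malicious noise at rate $\eta$, to error $\eta/(1-\eta)+\varepsilon$ with probability $1-\delta$. Its time and sample complexity are at most $F(k,\varepsilon)\cdot d^{O(K)}\cdot\mathrm{polylog}(1/\delta)$.*

Throughout this section, constants may depend on $k$ and $\varepsilon$ but never on $d$, and all systems have weights at most $2K$. We fix
$$B=9^K/\beta,\qquad T=\lceil4B/\beta^2\rceil+1,\qquad \xi=\beta^2/(5B).$$

### 4.1 The ingredients needed in the proof of Theorem 5

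**Definition 4.1.** A *description of size $s$* is a list of at most $s$ polynomials $q_i$, each of degree at most $2K$ and norm at most $s$. It describes every set, and every partition, that is determined by the signs of the $q_i$. Its *boundary mass* is $\Pr[\exists i:|q_i(x)|\le1/s]$.

The main lemma says that pure regions can be found inside any set with such a description.

**Lemma 4.2** (Pure regions persist). *For every $s$ there is a constant $N$ with the following property. Given a set $W$ with a description of size $s$ and boundary mass at most $\xi$, one can compute in time $O_s(d^{O(K)})$ a partition of the domain into at most $N$ cells. The partition has a description of size $N$ and boundary mass at most $\xi/(2T)$.*

*Moreover, for every $c\in\mathcal C_k$ there are labels $b_C$ and polynomials $r_C$ of degree at most $K$, one for each cell $C$, such that $\|r_C\|^2\le2$ and*
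$$\sum_C\mathbb E\Big[1_{W\cap C}\Big(\min(r_C^2,B)\,1[c=b_C]-(1-4\beta)r_C^2\Big)\Big]\ \ge\ 2\beta\,\mathcal D(W)-\beta^2.\tag{1}$$

It is essential that $K$, $B$ and the right side of (1) do not depend on $s$. We derive Lemma 4.2 from two further lemmas. The first concerns the ideal model.

**Lemma 4.3** (Pure regions in a product space). *Let $z$ be a vector of independent uniform $\pm1$ and standard Gaussian variables, with weights in $\{1,\dots,k\}$. In each of the following settings there are an event $\Sigma$ of the stated form and a polynomial $R$ of weighted degree at most $K$ such that $\mathbb ER^2=1$ and $\mathbb E[R^21_\Sigma]\ge1-\beta$.*

*(a) (Boolean value of $K$.) $P$ is a nonzero polynomial of weighted degree at most $k$, and $\Sigma=\{bP\ge\|P\|/2\}$ for some sign $b$.*

*(b) (Gaussian value of $K$.) All variables are Gaussian, the weighted degrees of $P_1,\dots,P_t$ sum to at most $k$, and $\Sigma=\{\mathrm{sign}\,P_i=\sigma_i\text{ for all }i\}$ for some sign pattern $\sigma$.*

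The second lets us pass to the ideal model.

**Lemma 4.4** (Extending a regular system). *For all $D\le2K$, $m$, $t$, $\zeta\in(0,1)$ and every function $\rho:\mathbb N\to(0,1]$, there are $m^*$ and $\rho_0>0$ with the following property. Suppose we are given a system $g$ of size $m$ with $\lambda(g)\le\rho_0$, and at most $t$ polynomials $q_i$ of degree at most $D$ and norm at most $1$. Then in time a constant times $d^{O(K)}$ we can compute*

- *a system $u$ extending $g$, of size $m'\le m^*$, with $\lambda(u)\le\rho(m')$ and all new weights at most $D$; and*
- *polynomials $Q_i$ of weighted degree at most $\deg q_i$ with $\|q_i-Q_i(u)\|\le\zeta$.*

*Each $Q_i$ has norm at most $5$ in the ideal model and belongs to a finite set that depends only on $m'$, $D$ and $\zeta$.*

### 4.2 Proof of Theorem 5 assuming Lemma 4.2

Let $S$ be the corrupted sample. Write $S_b(A)$ for the fraction of its examples that lie in $A$ and have label $b$, and $S_b(f)$ for the integral of $f$ against this measure. The *surplus* of the pair $(A,b)$ is
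$$\mathrm{sur}(A,b)=S_b(A)-(1-4\beta)(1-\eta)\mathcal D(A).$$

Let $\varphi(x)$ be the vector of orthonormal basis polynomials of degree at most $K$, and let
$$\mathcal Q=\{\varphi^{\mathsf T}M\varphi:\ M\succeq0,\ \mathrm{tr}\,M\le2\}.$$
Every $q\in\mathcal Q$ is nonnegative, and has norm at most $2\cdot3^K$ by Fact 3.2. The polynomials $r_C^2$ of Lemma 4.2 belong to $\mathcal Q$.

> **The algorithm.** Let $W$ be the whole domain. Repeat the following $T$ times.
>
> 1. **Partition.** Apply Lemma 4.2 to $W$. Put $\kappa=\xi/(6NT)$ and $\Delta=B/\lceil B/\kappa^2\rceil$.
> 2. **Find weights.** For each cell $C$ and label $b$, find $q_{C,b}\in\mathcal Q$ that maximizes, to within $\kappa$,
> $$v_{C,b}(q)=S_b\big(1_{W\cap C}\min(q,B)\big)-(1-4\beta)(1-\eta)\,\mathbb E[1_{W\cap C}\,q].$$
> 3. **Round to sets.** For $1\le j\le B/\Delta$, estimate $\Pr[|q_{C,b}-j\Delta|<\Delta/2]$ to within $\kappa$. If the estimate is at most $2\kappa$, make $(W\cap C\cap\{q_{C,b}\ge j\Delta\},\,b)$ a candidate for $C$. The empty set is also a candidate.
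> 4. **Label.** For each cell, estimate the surpluses of its candidates to within $\kappa$ and choose the candidate $(A,b)$ with the largest estimate. Set $h=b$ on $A$, and remove $A$ from $W$.
>
> Set $h=+1$ on what remains of $W$, and output $h$.

**Running time.** The objective in Step 2 is concave in $M$, so this step is a semidefinite program. Its second term is determined by the matrix $\mathbb E[1_{W\cap C}\varphi\varphi^{\mathsf T}]$. This matrix, and all probabilities under $\mathcal D$, can be estimated to the required accuracy by sampling from $\mathcal D$ and taking medians of means. We allow these estimates a total failure probability of $\delta/2$.

Each round adds to the description of $W$ the description of the partition and at most $N$ polynomials $q_{C,b}-j\Delta$. We take the new description size to exceed $2/\Delta$, and to be at least the number and the norms of all polynomials so far. The boundary mass then grows by at most $\xi/(2T)+3N\kappa=\xi/T$. Hence Lemma 4.2 applies in every round. Since $T$ is a constant, so are all values of $s$, $N$ and $\kappa$.

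**The sample.** Let $\kappa_0$ be the smallest value of $\kappa$. Every set used below is determined by the signs of a bounded number of polynomials of degree at most $2K$. These sets form a class of VC dimension $O(d^{2K})$.

By uniform convergence, a sample of the stated size has the following property with probability $1-\delta/2$. For every set $A$ in this class, the unmarked examples in $A$ make up at least a $(1-\eta)\mathcal D(A)-\kappa_0$ fraction of the sample. The adversary cannot alter these examples, so
$$S_b(A)\ge(1-\eta)\,\mathcal D(A\cap\{c=b\})-\kappa_0.\tag{2}$$

**Rounding.** For $q\ge0$,
$$\min(q,B)-\Delta\ \le\ \Delta\sum_{j=1}^{B/\Delta}1[q\ge j\Delta]\ \le\ q.$$
Therefore
$$v_{C,b}(q)\le\Delta+\Delta\sum_j\mathrm{sur}(W\cap C\cap\{q\ge j\Delta\},\,b).$$
The intervals tested in Step 3 are disjoint, so at most $1/\kappa$ indices are rejected. Together they contribute at most $\Delta/\kappa\le\kappa$ to the right side. Some candidate thus has surplus at least $(v_{C,b}(q_{C,b})-2\kappa)/B$.

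Let $v_C=\max_{b,\,q\in\mathcal Q}v_{C,b}(q)$, which is nonnegative. Allowing for the errors in Steps 2 and 4, the pair chosen for $C$ satisfies
$$\mathrm{sur}(A,b)\ge v_C/B-5\kappa.\tag{3}$$

**Progress.** Suppose that $\mathcal D(W)\ge\beta$ at the start of a round. Apply (2) to the sets $W\cap C\cap\{r_C^2>\theta\}$ and integrate over $\theta\in[0,B]$. Together with (1) and $1-\eta\ge1/2$, this gives
$$\sum_Cv_C\ \ge\ \sum_Cv_{C,b_C}(r_C^2)\ \ge\ \beta^2/2-NB\kappa.$$
By (3), the total surplus in this round is at least $\beta^2/(2B)-6N\kappa\ge\beta^2/(4B)$.

The chosen sets are disjoint, so the total surplus over all rounds is at most $1$. By the choice of $T$, we must have $\mathcal D(W)<\beta$ at the end.

**Error.** By (3), the total surplus in any round is at least $-5N\kappa\ge-\xi/T$. Summing over the rounds, the fraction of the sample on which $h$ agrees with the label is at least
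$$(1-4\beta)(1-\eta)(1-\beta)-\xi\ \ge\ 1-\eta-6\beta.$$
On the other hand, $h$ disagrees with every unmarked example in $\{h\ne c\}$. Hence $(1-\eta)\Pr[h\ne c]-\kappa_0\le\eta+6\beta$, which gives $\Pr[h\ne c]\le\eta/(1-\eta)+14\beta$. ∎

### 4.3 Pure regions in a product space: Proof of Lemma 4.3

Let $w_i$ be the weights, and let $H_\alpha$ be the orthonormal product basis of Hermite polynomials and parities. Put $J(\alpha)=\sum_iw_i\alpha_i$. Write $U^{\le}$ for the part of $U$ with $J(\alpha)\le K$, and $U^{>}=U-U^{\le}$.

It suffices to find $U\ne0$ that vanishes outside $\Sigma$ and satisfies $\|U^{>}\|^2\le(\beta/2)\|U\|^2$. Indeed, $U^{\le}=-U^{>}$ outside $\Sigma$. So for $R=U^{\le}/\|U^{\le}\|$, the mass of $R^2$ outside $\Sigma$ is at most $(\beta/2)/(1-\beta/2)\le\beta$.

**Part (a).** Normalize so that $\|P\|=1$, and let $U_b=\max(bP-1/2,0)$. Consider the energy
$$\mathcal E(f)=\sum_iw_i\|\partial_if\|^2=\sum_\alpha J(\alpha)\hat f(\alpha)^2,$$
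where $\partial_i$ is the discrete derivative if $z_i$ is Boolean.

The pair $(U_+,U_-)$ is a $1$-Lipschitz function of $P$, so $\mathcal E(U_+)+\mathcal E(U_-)\le\mathcal E(P)\le k$. By the triangle inequality,
$$\|U_+\|^2+\|U_-\|^2=\|\max(|P|-1/2,0)\|^2\ge1/4.$$
Hence some nonzero $U_b$ has $\mathcal E(U_b)\le4k\|U_b\|^2$. For this $b$,
$$\|U_b^{>}\|^2\le\mathcal E(U_b)/K\le(\beta/2)\|U_b\|^2.$$

**Part (b).** Discard any $P_i$ that is identically zero, since its sign is constant. Let $a=\lceil\log_2(2/\beta)\rceil$, so that $K=3ak$. Let $V=(\prod_iP_i)^a$, and let $U_\sigma=V\,1_\sigma$, where $1_\sigma$ indicates the sign pattern $\sigma$.

All derivatives of $V$ of order less than $a$ vanish wherever some $P_i$ vanishes. On almost every axis-parallel line there are finitely many such points. So the weak derivatives of $U_\sigma$ of order at most $a$ are those of $V$ multiplied by $1_\sigma$. In particular $\sum_\sigma\mathcal E_a(U_\sigma)=\mathcal E_a(V)$, where
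$$\mathcal E_a(f)=\sum_{i_1,\dots,i_a}w_{i_1}\cdots w_{i_a}\|\partial_{i_1}\cdots\partial_{i_a}f\|^2=\sum_\alpha e(\alpha)\hat f(\alpha)^2.$$

Since $\partial_iH_\alpha=\sqrt{\alpha_i}\,H_{\alpha-e_i}$, the number $e(\alpha)$ has the following description. Take $\alpha_i$ balls of weight $w_i$ for each $i$, and sum the product of the weights over all ordered choices of $a$ distinct balls. Thus $e(\alpha)\le J(\alpha)^a$. Each ball has weight at most $k$, so if $J(\alpha)>K$ then $e(\alpha)\ge(J(\alpha)-ak)^a\ge(2ak)^a$.

The weighted degree of $V$ is at most $ak$. Therefore
$$\sum_\sigma\|U_\sigma^{>}\|^2\le\frac{\mathcal E_a(V)}{(2ak)^a}\le2^{-a}\|V\|^2\le\frac\beta2\sum_\sigma\|U_\sigma\|^2,$$
and some $U_\sigma$ is as required. ∎

### 4.4 Extending a regular system: Proof of Lemma 4.4

We first prove the lemma without its last sentence, by induction on $D$. For $D=0$, take $u=g$ and $\rho_0=\rho(m)$.

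Let $D\ge1$, and let $f_i$ be the component of $q_i$ in $\mathcal H_D$. For $D\ge2$, an *atom* is the projection to $\mathcal H_D$ of a product $\phi\psi$ as in the definition of $\lambda$. For $D=1$, the atoms are the coordinates in the Boolean case, and there are none in the Gaussian case. By Fact 3.2, atoms have norm at most $3^{D/2}$.

**Removing atoms.** We use thresholds $1=\tau_1>\tau_2>\cdots$, chosen below. Start with the subspace $V=0$. In stage $j$, as long as some residual $f_i-\Pi_Vf_i$ has $\lambda>\tau_j$, add a maximizing atom to $V$. Let $V_j$ be the subspace at the end of stage $j$.

Each atom added during the first $j$ stages is at distance more than $\tau_j$ from the span of the earlier ones. It lowers $\sum_i\|f_i-\Pi_Vf_i\|^2$ by at least $\tau_j^2/3^D$. So the number $L$ of these atoms is at most $3^Dt/\tau_j^2$, and their Gram determinant is at least $\tau_j^{2L}$. The coefficients of $\Pi_{V_j}f_i$ in terms of these atoms are therefore bounded in terms of $\tau_j$, $t$ and $D$.

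For some $j\le\lceil16t/\zeta^2\rceil$, stage $j+1$ lowers the sum by at most $\zeta^2/16$. Fix such a $j$. Then
$$f_i=\Pi_{V_j}f_i+e_i+r_i,\qquad\|e_i\|\le\zeta/4,\quad\|r_i\|\le1,\quad\lambda(r_i)\le\tau_{j+1}.$$

**Adding members of weight $D$.** Apply Gram–Schmidt to $r_1,r_2,\dots$, starting from the weight-$D$ members of $g$ that are not bits. Skip any vector whose orthogonal component has norm less than $\zeta/4$, and add the other resulting unit vectors to $g$. If $D=1$, also add the atoms of $V_j$ as bits, unless they are already present.

The resulting system $g'$ spans each $r_i$ to within $\zeta/4$. Since $\lambda$ is a seminorm,
$$\lambda(g')\le A\max(\rho_0,\tau_{j+1}),\qquad A=\big(4(m+t+1)/\zeta\big)^t.$$

Replace each atom by the corresponding product, at the cost of terms of lower degree. We find that $q_i$ is within $\zeta/2$ of
$$\ell_i(g')+\sum_lc_{il}\phi_l\psi_l+q_i'.$$
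Here $\ell_i$ is linear in the members of weight $D$, and $\deg q_i'<D$. The sum is empty when $D=1$. If $\deg q_i<D$, the whole expression is just $q_i'=q_i$.

**Recursing.** Apply the induction hypothesis to $g'$ and to the normalized polynomials $\phi_l$, $\psi_l$ and $q_i'$, with accuracy $\zeta'$, and substitute the approximations. By Fact 3.2, a small enough $\zeta'$ makes the additional error at most $\zeta/2$. The substitution respects weighted degrees.

The size of $g'$, the number of polynomials and $1/\zeta'$ are all bounded in terms of $\tau_j$ and the original parameters. None of these bounds involves $\tau_{j+1}$. So the induction hypothesis only requires $\lambda(g')\le\rho^{(j)}$, for some $\rho^{(j)}>0$ determined by $\tau_j$. We choose $\tau_{j+1}<\min(\tau_j,\rho^{(j)}/A)$ for each $j$ in turn, and let $\rho_0$ be the last threshold. This completes the induction.

**The finite set.** Apply what we have proved with accuracy $\zeta/2$. By Fact 3.5 we may decrease $\rho$ so that $\frac12\|Q\|\le\|Q(u)\|\le2\|Q\|$ for all $Q$ of degree at most $D$. Then $\|Q_i\|\le4$. Round the nonzero coefficients of $Q_i$ to a grid fine enough that $Q_i$ moves by at most $\zeta/4$ in norm. ∎

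### 4.5 Pure regions persist: Proof of Lemma 4.2

Let $\zeta>0$ be sufficiently small in terms of $s$, $k$ and $\varepsilon$. We apply Lemma 4.4 twice, obtaining first a system $g$ of size $m$ and then an extension $u$ of size $m'$. The ideal model of $u$ is $(y,z)$, where $y$ corresponds to $g$. Only the first application is carried out by the algorithm.

**Order of the parameters.** Every test below belongs to a finite family determined by $s$, $m$ and $m'$. This is because the approximating polynomials come from finite sets, and there are finitely many choices for the weights and for the Boolean function that defines $W$.

For each $m$, choose a function $\rho_2(m,\cdot)$ so small that Fact 3.5 transfers all these tests with the accuracy needed. Then choose $\rho_1(m)\le\rho_2(m,m)$ so small that the second application of Lemma 4.4 is valid with the function $\rho_2(m,\cdot)$. The first application uses $\rho_1$.

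**Step 1: The cells.** Let $q_i$ be the polynomials describing $W$. Apply Lemma 4.4 to the empty system and the polynomials $q_i/s$, with accuracy $\zeta/s$. After rescaling, $\|q_i-Q_i(g)\|\le\zeta$ and $\|Q_i\|\le5s$.

Partition the range of $y$ into a finite grid of boxes of positive measure, each of which fixes all the bits. Boxes may be unbounded. Write $\bar Q(y,z)$ for the average of $Q(\cdot,z)$ over the box containing $y$. We take the grid so fine that every polynomial $Q(y,z)$ of degree at most $2K$ satisfies
$$\|Q-\bar Q\|\le\frac{\zeta\,2^{-m}}{5s}\|Q\|.\tag{4}$$
The grid does not depend on the number of variables $z$. To see this, expand $Q=\sum_\alpha H_\alpha(y)Q_\alpha(z)$ and note that $\|Q-\bar Q\|\le\|Q\|\sum_{|\alpha|\le2K}\|H_\alpha-\bar H_\alpha\|$.

The cells are the preimages of the boxes under $g$, and we use the same name for a cell and its box. They are described by polynomials $g_i-\theta$, where $\theta$ ranges over the cut points. For a large enough description size, their boundary mass in the ideal model is at most $\xi/(4T)$. By Fact 3.5 their true boundary mass is at most $\xi/(2T)$. Since $m$ is bounded in terms of $s$, so is $N$.

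By (4) and Fact 3.5, $\|q_i-\bar Q_i(g)\|\le3\zeta$. Define $W'$ in the same way as $W$, but using the signs of the $\bar Q_i(g)$. It is a union of cells, and
$$\mathcal D(W\triangle W')\le\xi+s^3(3\zeta)^2\le2\xi.\tag{5}$$

**Step 2: The target within a cell.** We construct, for each cell $C$, a label $b_C$ together with an event $\Sigma_C$ and a polynomial $R_C$ in the variables $z$. They satisfy the conclusion of Lemma 4.3. In addition, outside a set of inputs of probability at most $\xi$,
$$u(x)\in C\times\Sigma_C\quad\Longrightarrow\quad c(x)=b_C.\tag{6}$$

*The Gaussian case.* Normalize the $p_i$ and apply Lemma 4.4 to them and to $g$, with $D=k$ and accuracy $\zeta$. This gives polynomials $P_i$, and as before $\|p_i-\bar P_i(u)\|\le3\zeta$. By Fact 3.3,
$$\Pr[\mathrm{sign}\,p_i\ne\mathrm{sign}\,\bar P_i(u)]\le\Pr[|p_i|\le\sqrt\zeta]+9\zeta\le\xi/k.$$
On each cell, the $\bar P_i$ are polynomials in $z$ whose weighted degrees sum to at most $k$. Apply Lemma 4.3(b) to them, and put $b_C=G(\sigma)$.

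*The Boolean case.* Write $c=\mathrm{sign}\,p$, where $p$ has no zeros on the cube. For each assignment $v$ to the bits of $g$, let $p_v$ be the restriction of $p$, scaled to have norm one. Apply Lemma 4.4 to these polynomials and to $g$, with $D=k$ and accuracy $\zeta2^{-m}$, obtaining polynomials $P_v$.

Put $\tilde p=\sum_v1_vp_v$ and $P=\sum_v1_vP_v$. Then $c=\mathrm{sign}\,\tilde p$. By (4), $\|P-\bar P\|\le\zeta$, and hence $\|\tilde p-\bar P(u)\|\le3\zeta$. On a cell $C$, the function $\bar P$ is a polynomial $\bar P_C(z)$ of weighted degree at most $k$.

We claim that $\|\bar P_C\|$ is rarely small. Each $v$ has probability at least $2^{-m}$, so $\mathbb E[P(u)^2\mid v]\ge(1-\zeta)^2$. By Fact 3.5, $\mathbb E[P^2\mid v]\ge1/2$ in the ideal model. Given $v$, the function $\mathbb E_zP(y,z)^2$ is therefore a polynomial in Gaussian variables with degree at most $2k$ and norm at least $1/2$. By Fact 3.3, it exceeds $4\zeta$ except with probability $O(k\zeta^{1/2k})$.

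By Markov's inequality, $\mathbb E_z(P-\bar P)^2\le\zeta$ except with probability $\zeta$. So the cells with $\|\bar P_C\|\le\sqrt\zeta$ have total probability $O(k\zeta^{1/2k})$, both in the ideal model and under $\mathcal D$. It follows that
$$\Pr\big[|\tilde p-\bar P(u)|\ge\|\bar P_C\|/2\big]\le O(k\zeta^{1/2k})+36\zeta\le\xi,$$
where $C$ is the cell containing $x$.

Apply Lemma 4.3(a) to each nonzero $\bar P_C$, and let $b_C$ be the resulting sign. Then (6) holds outside the displayed event. A cell with $\bar P_C=0$ lies inside that event. For such a cell take $R_C=1$, the sure event, and any label.

**Step 3: The inequality.** Reset $R_C=0$ for the cells outside $W'$. Let $r_C$ be $R_C$ evaluated at the new members of $u$. It has degree at most $K$, and $\|r_C\|^2\le2$ by Fact 3.5. Define the test
$$\Psi(y,z)=\sum_C1_C(y)\Big(\min(R_C^2,B)\,1_{\Sigma_C}-(1-4\beta)R_C^2\Big).$$

We have $\min(R^2,B)\ge R^2-R^4/B$, and $\mathbb ER_C^4\le9^K=\beta B$ by Fact 3.2. Since $y$ and $z$ are independent, $\mathbb E\Psi$ is at least $2\beta$ times the ideal probability of $W'$. By Fact 3.5,
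$$\mathbb E\Psi(u)\ge2\beta\,\mathcal D(W')-\xi.$$

Let $\Phi$ be the sum of the integrands in (1). Outside the exceptional sets of (5) and (6), we have $\Phi\ge\Psi(u)$. Everywhere, we have $\Phi\ge\Psi(u)-B$. Thus
$$\mathbb E\Phi\ge2\beta(\mathcal D(W)-2\xi)-\xi-3B\xi\ge2\beta\,\mathcal D(W)-\beta^2.\qquad∎$$

## 5 Nasty noise squares the exponent: Proof of Theorem 2

**Theorem 6** (Formal version of Theorem 2). *Let $0<\eta<1/4$, let $k$ be a sufficiently large constant, and put $J=\lfloor k^2/(20\ln(4/\eta))\rfloor$. Suppose an algorithm learns degree-$k$ PTFs to error $1/2-2\eta$ with nasty noise at rate $\eta$.*

*(a) In the Boolean case, it also predicts parities of $J$ variables with advantage $\eta$, from examples with random label noise at rate $\eta/2$.*

*(b) In the Gaussian case, if it is a statistical query algorithm, then it makes $2^{d^{\Omega(1)}}$ queries or uses tolerance less than $2d^{-J/8}$.*

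### 5.1 Proof of part (a) of Theorem 6

We use an approximation from [ABFR94]. A parity is a function of the sum of its $J$ variables, and this sum takes at most $k+1$ values in $[-k,k]$. So some degree-$k$ PTF agrees with the parity whenever the sum lies in this interval.

By Hoeffding's inequality, the two functions differ with probability at most $2e^{-k^2/2J}\le\eta/2$. By Fact 3.1, noisy examples of the parity are a legal corruption of examples of the PTF. The hypothesis has error at most $1/2-3\eta/2$ with respect to the parity. ∎

### 5.2 Proof of part (b) of Theorem 6

Let $a=\sqrt{2\ln(4/\eta)}$, $\omega=k/a$ and $f_0(t)=\mathrm{sign}\cos(\omega t)$. Then $J=\lfloor\omega^2/10\rfloor$. The function $f_0$ changes sign at most $k$ times in $[-a,a]$. It therefore agrees with a univariate degree-$k$ PTF except with Gaussian probability $\eta/2$.

**Removing the low-degree part.** The squared moduli of the Hermite coefficients of $e^{i\nu t}$ form a Poisson distribution with mean $\nu^2$. For $\nu\ge\omega$, their sum up to degree $J$ is at most $e^{J-\nu^2(1-1/e)}\le e^{-\nu^2/2}$. Summing over the Fourier series of the square wave, the part of $f_0$ of degree at most $J$ has norm at most $2e^{-\omega^2/4}$.

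By Fact 3.2, every polynomial $r$ of degree at most $J$ satisfies
$$|\mathbb E[f_0r]|\le2e^{-\omega^2/4}\,3^J\|r\|_1\le(\eta/2)\|r\|_1$$
once $k$ is large. By the Hahn–Banach theorem, there is a function $e$ with $\|e\|_\infty\le\eta/2$ such that $f=(f_0-e)/(1+\eta/2)$ is orthogonal to all these polynomials. Note that $|f|\le1$ and $|f-f_0|\le\eta$.

For a unit vector $v$, give $x$ a random label with mean $f_v(x)=f(v\cdot x)$. This label differs from a degree-$k$ PTF with probability at most $\eta$, so Fact 3.1 applies.

**Counting queries.** Choose $2^{d^{\Omega(1)}}$ unit vectors whose pairwise inner products are at most $d^{-1/4}$ in absolute value. For any two of them, $|\langle f_v,f_{v'}\rangle|\le d^{-J/4}$.

Put $\tau=2d^{-J/8}$. Suppose a function of norm at most one has inner product exceeding $\tau$ in absolute value with $l$ of the $f_v$. By Cauchy–Schwarz, $l^2\tau^2\le l+l^2\tau^2/4$, so $l\le2/\tau^2$.

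Answer every query as if the label were uniform and independent of $x$. Each answer is valid at tolerance $\tau$ for all but $2/\tau^2$ vectors $v$. Likewise, the final hypothesis has correlation at most $\tau$ with all but $2/\tau^2$ of the $f_v$. Unless there are $2^{d^{\Omega(1)}}$ queries, the error for almost all $v$ is therefore at least $1/2-\tau/2-\eta>1/2-2\eta$. ∎

### 5.3 Proof of Corollary 3

Map a uniform $x\in\{\pm1\}^d$ to the list of its $\ell=\Theta(d^k)$ monomials of degree at most $k$. Halfspaces on this distribution are exactly the degree-$k$ PTFs of $x$. An example outside the image of the map must be corrupted, and the learner can replace it arbitrarily.

Theorem 5 gives time $F(k,\varepsilon)\,\ell^{O(1/\varepsilon)}$ for malicious noise. Theorem 6(a) gives a lower bound of $\ell^{\Omega(k/\log(1/\eta_0))}$ for nasty noise, which exceeds $\ell^c$ for a large enough constant $k$. ∎

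## 6 The largest possible gap: Proof of Theorem 4

**Theorem 7** (Formal version of Theorem 4). *Let $\mathcal F=\{f_w:w\in\{0,1\}^s\}$ be a class over $\{\pm1\}^d$ that can be evaluated in time $\mathrm{poly}(d,s)$, and let $0<\alpha<1/2$. There is an explicit class $\mathcal C$ with the following properties.*

*(a) For every $f\in\mathcal F$ and every distribution $\mathcal D$, some $c\in\mathcal C$ has $\Pr_{\mathcal D}[c\ne f]\le\alpha$. Hence an algorithm that learns $\mathcal C$ under $\mathcal D$ to error $\varepsilon$, with nasty noise at rate $\alpha$, also learns $\mathcal F$ under $\mathcal D$ to error $\varepsilon+\alpha$ without noise.*

*(b) There is one algorithm that, given clean unlabeled draws from an arbitrary $\mathcal D$, learns $\mathcal C$ with strong malicious noise at any rate $\eta<1/2$. With probability $1-\delta$ its error is at most $(1+\alpha)\eta/(1-\eta)+\varepsilon$. It runs in time $\mathrm{poly}(d,s,1/\alpha,1/\varepsilon,\log(1/\delta))$.*

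If one-way functions exist, we may take $\mathcal F$ to be pseudorandom [GGM86, HILL99] and $\alpha$ to be any inverse polynomial. By (a), no polynomial-time algorithm then reaches error $0.49$ under the uniform distribution with nasty noise at rate $\alpha$.

### 6.1 The concept class and the proof of part (a)

Put $\theta=\alpha/(128s)$. Let $D=\mathrm{poly}(d/\theta)$ bound the number of seeds in Fact 3.6, and let $q$ be the least power of two exceeding both $D/\alpha$ and $s$.

If $2^d<q^4$, the domain has polynomial size. We then take $\mathcal C=\mathcal F$, and the learner predicts the majority label at each point. The error analysis below applies with $H$ equal to the whole domain.

Otherwise take the extractor with $e=4\log_2q$, and truncate its output to a point of $\mathbb F_q^2$. For $w\in\{0,1\}^s$ and $a\in\mathbb F_q$, let $\Gamma_{w,a}\subset\mathbb F_q^2$ be the graph of the polynomial $a+\sum_{i=1}^sw_it^i$. The class $\mathcal C$ consists of the concepts
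$$c_{w,a}(x)=\begin{cases}-1&\text{if }\mathrm{Ext}(x,j)\in\Gamma_{w,a}\text{ for some seed }j,\\ f_w(x)&\text{otherwise.}\end{cases}$$

For fixed $w$, the $q$ curves $\Gamma_{w,a}$ are disjoint. Each input is therefore altered for at most $D\le\alpha q$ values of $a$. Averaging over $a$ proves the first claim of (a), and Fact 3.1 gives the second. ∎

### 6.2 Proof of part (b)

Put $\beta=\varepsilon/(140s)$. As before, $S_b$ is the empirical measure of the examples with label $b$. Write $S_b=G_b+N_b$, where $G_b$ counts the unmarked examples and $N_b$ the marked ones. Let $\mu$ be $1-\eta$ times the empirical measure of a clean unlabeled sample.

Let $H$ be the set of inputs that make up more than a $\beta/q^4$ fraction of the corrupted sample. For a measure $\nu$, let $|\nu|$ be its mass outside $H$. Let $\nu^*$ be the measure on $\mathbb F_q^2$ obtained by applying $\mathrm{Ext}$, with a uniform seed, to the part of $\nu$ outside $H$.

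> **The algorithm.**
>
> 1. Compute $L=\{z\in\mathbb F_q^2:\ \mu^*(z)-S_-^*(z)\le\beta/q^2\}$.
> 2. Start a list with the constant $-1$. If $|L|\le q^2/(4s)$, use Fact 3.7 to add every $c_{w,a}$ with $\Gamma_{w,a}\subseteq L$.
> 3. Modify each function on the list so that it predicts the majority label at every point of $H$. Output the one that disagrees least with the sample.

**Typical events.** We have $|H|\le q^4/\beta$, so there are only $2^{\mathrm{poly}}$ possible sets $H$ and hypotheses. By Hoeffding's inequality and a union bound, polynomially many examples ensure all of the following with probability $1-\delta$.

- At most an $\eta+\beta$ fraction of the examples are marked.
- $|\mu^*(z)-G_+^*(z)-G_-^*(z)|\le\beta/q^2$ for every $z$.
- For every possible hypothesis $h$, the unmarked examples on which it errs make up at least a $(1-\eta)\Pr[h\ne c]-\beta$ fraction of the sample.

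**Claim 6.1.** *Some function on the list has disagreement at most $(1+\alpha)(|N_+|+|N_-|)+64s\beta$ with the part of the sample outside $H$.*

*Proof.* The constant $-1$ has disagreement $|G_+|+|N_+|$. So we may assume that $|G_+|>(1+\alpha)|N_-|+64s\beta$. Then $\Delta=|G_+|-|N_-|$ is at least $64s\beta$ and at least $\alpha|G_+|/2$. We show that the target $c_{w,a}$ is on the list.

No clean positive example maps to $\Gamma_{w,a}$, and $S_-\ge G_-$. The second typical event therefore gives $\Gamma_{w,a}\subseteq L$. It remains to bound $|L|$.

Let $\nu$ be $G_+$ or $N_-$. If $|\nu|\ge\beta$, then the normalized restriction of $\nu$ to the complement of $H$ has no atom larger than $q^{-4}$, and Fact 3.6 applies. Whether or not $|\nu|\ge\beta$, we obtain
$$\sum_z\big|\nu^*(z)-|\nu|/q^2\big|\le2\theta|\nu|+2\beta.$$

The function $G_+^*-N_-^*$ has average value $\Delta/q^2$, and it is at most $2\beta/q^2$ on $L$. Hence
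$$|L|\cdot\frac{\Delta}{2q^2}\le4\theta|G_+|+4\beta,$$
and so
$$\frac{|L|}{q^2}\le\frac{16\theta}{\alpha}+\frac1{8s}=\frac1{4s}.$$
The curve has $q>\sqrt{s|L|}$ points, so Step 2 finds it. ∎

On $H$, the majority labels disagree with the sample no more often than the target does. The output $h$ therefore has total disagreement at most $(1+\alpha)(\eta+\beta)+64s\beta$. By the third typical event,
$$\Pr[h\ne c]\le\frac{(1+\alpha)(\eta+\beta)+64s\beta+\beta}{1-\eta}\le(1+\alpha)\frac{\eta}{1-\eta}+\varepsilon.\qquad∎$$
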